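# When Do Gradient Signs Justify the Vertex Test in Process Design under Uncertainty?

Claude

*Autonomous unpublished manuscript*

## Abstract

A design is often declared feasible over a box of uncertain parameters because it is feasible at the vertices. This paper determines when that inference follows from monotonicity alone, that is, when it holds for all continuous, weakly monotone constraints with a given sign pattern and bounded variables. For inequalities, it holds exactly when no parameter lies on a certain signed cycle, called a conflict cycle. For equations, it holds exactly when no parameter lies on such a cycle or is joined to one by a path that first meets it at a variable. The same criterion decides when two opposite vertices certify the whole box in an equation model. Neither convexity nor uniqueness of the steady state is assumed. Both criteria can be checked in polynomial time. For patterns that mix equations and inequalities, the question is coNP-hard.

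## Scope

Halemane and Grossmann (1982) proved that the critical parameter values of a jointly convex plant can be taken at vertices. Their design algorithm starts from information of another kind. Following Grossmann and Sargent (1978), it chooses its first vertices from the signs of the constraint gradients.

Such signs are often known on physical grounds when convexity is doubtful. A larger feed gives a larger outflow whatever the shape of the yield curve. This suggests asking whether the signs, which are used there to guess the vertices, can also prove that vertices suffice. The question is answered here for models in which the states have been eliminated, and for models consisting of equations and bounds.

## Conclusions and Significance

For continuous monotone constraints on bounded variables, the following results are obtained.

1. In an inequality model, the signs validate the vertex test exactly when no parameter lies on a conflict cycle. In that case, adjusting the controls gives no advantage for feasibility.
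2. In an equation model, the exact obstruction is a conflict cycle that a parameter reaches at a variable. A cycle that can be reached only at equations does no harm, even if it produces multiple steady states.
3. The vertex test is therefore valid whenever each control or state occurs in at most two constraints and each parameter in one. In a directed network with one balance per unit and one sign per parameter, two vertices suffice.
4. Mixed models have no polynomial-time criterion unless P = NP. Sufficient conditions are given for them.

## Introduction

Swaney and Grossmann (1985) weakened the hypothesis of the vertex theorem to a form of quasi-convexity. Rohn (1981) obtained a test by extreme systems for linear equations with interval coefficients. When no such condition is available, critical points are sought by active-set or global optimization methods (Grossmann and Floudas, 1987; Floudas et al., 2001).

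The closest nonconvex results concern flows driven by potentials. Vuffray et al. (2015) reduce a robust problem on such a network to two scenarios, by showing that its state is unique and monotone in the loads. Thürauf et al. (2024) characterize robust feasibility through polynomially many optimization problems. Rolsing and Thürauf (2026) extend this to controllable elements that lie on no cycle. These results use the form of the network laws. Here the functions are arbitrary apart from their signs, and the set of feasible operations may be disconnected.

Signed cycles are classical obstructions to uniqueness of steady states. For equations, the conflict cycles below correspond to the e-cycles of reaction network theory (Craciun and Feinberg, 2006; Banaji and Craciun, 2010). The main result, Theorem 2, shows that the vertex test tolerates these cycles, and that its validity depends on how they are attached to the parameters.

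## Mathematical Formulation

The design is fixed and omitted from the notation. Let $z$ contain the controls and any states that have not been eliminated, and write $w=(z,\theta)$. A plant consists of compact boxes $Z$ and $T=\{\theta:\theta^L\le\theta\le\theta^U\}$, together with finitely many constraints

$$f_j(w)\le 0\quad (j\in J),\qquad h_e(w)=0\quad (e\in E),\tag{1}$$

whose functions are continuous on $Z\times T$. A value $\theta$ is *feasible* if (1) has a solution $z\in Z$.

A *pattern* assigns a sign $\sigma(c,v)\in\{+1,-1,0\}$ to each constraint $c$ and variable $v$. A plant has the pattern if each function is, respectively, nondecreasing in, nonincreasing in, or independent of that variable throughout $Z\times T$. Monotonicity is weak, so a constant function is compatible with every sign.

A parameter $\theta_i$ is *safe* for a pattern if the following holds in every plant with that pattern: with the other parameters fixed at any values, feasibility at $\theta_i^L$ and $\theta_i^U$ implies feasibility between them.

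The vertex test is valid for all plants with the pattern exactly when every parameter is safe. For sufficiency, treat one coordinate at a time. For necessity, take a plant in which one parameter fails and replace the other parameters in its functions by their fixed values.

The *incidence graph* joins $c$ to $v$ by an edge of sign $\sigma(c,v)$ whenever this sign is nonzero. For a nonempty set $R$ of parameters, form $G_R$ by deleting the other parameters and merging those of $R$ into one variable node $\rho$. Parallel edges are kept. For $R=\{\theta_i\}$ the graph is denoted $G_i$. Paths and cycles have no repeated nodes.

A cycle $v_1,c_1,\dots,v_k,c_k$ is a **conflict cycle** if some of its equations can be multiplied by $-1$ so that the two cycle edges at each variable have opposite signs. Inequalities may not be multiplied by $-1$. The case $k=1$ can occur for parallel edges at $\rho$. If all the $c_l$ are equations, choosing the multipliers in succession shows that the condition is

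$$\text{product of the } 2k \text{ edge signs}=(-1)^k.\tag{2}$$

Reflecting a variable reverses all its signs and preserves conflict cycles.

A **lasso** at a variable $r$ is a conflict cycle together with a path, the *stem*, from $r$ to a **variable** of the cycle. The stem meets the cycle only at that variable and may have length zero.

All the necessity statements below come from one construction.

**Property 1.** If $G_R$ has a lasso at $\rho$ whose stem contains no inequality, then some plant with the pattern, with all ranges $[0,1]$, is feasible at $\theta_R=(t,\dots,t)$ exactly when $t\in\{0,1\}$.

*Proof.* Negate equations and reflect variables so that, on the cycle, $c_l$ has sign $-1$ at $v_l$ and $+1$ at $v_{l+1}$, where $v_{k+1}=v_1$. The parameters of $R$ are reflected together. Write $w_l$ for the value of $v_l$ and give the cycle constraints the functions

$$w_2-w_1,\quad\dots,\quad w_k-w_{k-1},\quad w_1-w_k^2.\tag{3}$$

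Each occurrence of $\rho$ stands for the parameter from which that edge arose.

Let all parameters of $R$ equal $t$. Whether the constraints are equations or inequalities, they imply $w_1\le w_k^2\le w_1^2$, so $w_1\in\{0,1\}$. Both values are attained, with all $w_l$ equal.

For a stem equation between variables $u$ and $v$, use $\pm(w_u-w_v)$ or $\pm(w_u+w_v-1)$, as the signs require. Then $w_1=t$ or $w_1=1-t$. Take every remaining constraint function to be zero. QED.

## Plants Described by Inequalities

When $E=\emptyset$, the feasibility function is

$$\psi(\theta)=\min_{z\in Z}\max_{j\in J}f_j(z,\theta).$$

**Theorem 1.** Suppose $E=\emptyset$. Then $\theta_i$ is safe if and only if it lies on no conflict cycle of $G_i$. If all parameters are safe, then in every plant with the pattern $\psi$ attains its maximum at a vertex, and

$$\max_{\theta\in T}\ \min_{z\in Z}\ \max_{j\in J} f_j=\min_{z\in Z}\ \max_{j\in J}\ \max_{\theta\in T} f_j.\tag{4}$$

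**Proof.** Necessity is Property 1. Sufficiency rests on the next property, whose paths are analogous to the resolution paths of Boolean formulas (Van Gelder, 2011).

**Property 2.** Let the functions $g_j(z)$, $j\in I$, have the signs $\sigma(j,\cdot)$. Suppose that the system $g_j<\gamma$, $j\in I$, has no solution in $Z$, while every proper subsystem has one. Then any two distinct $j,k\in I$ are joined by a path through members of $I$ and components of $z$ on which the two edges at each variable have opposite signs.

*Proof.* Let $a$ satisfy all constraints except $j$, and let $b$ satisfy all except $k$. Reflect variables so that $a\le b$. For $l\in I$, draw an arc $l\to v$ if $\sigma(l,v)=-1$ and an arc $v\to l$ if $\sigma(l,v)=+1$. Let $W$ be the set of nodes reachable from $j$. If $k\in W$, a directed path from $j$ to $k$ is as required.

Otherwise put $z_v=b_v$ for $v\in W$ and $z_v=a_v$ for $v\notin W$.

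- If $l\in W$, then $l\ne k$, and $z$ agrees with $b$ wherever $\sigma(l,v)=-1$. Hence $g_l(z)\le g_l(b)<\gamma$.
- If $l\notin W$, then $l\ne j$, and $z$ agrees with $a$ wherever $\sigma(l,v)=+1$. Hence $g_l(z)\le g_l(a)<\gamma$.

Thus $z$ solves the whole system, a contradiction.

To finish the theorem, let $S$ be a set of parameters, none of which lies on a conflict cycle of its graph $G_i$. Fix the other parameters and put

$$g_j(z)=\max_{\theta_S}f_j(z,\theta),\qquad \gamma=\min_z\max_j g_j(z).$$

Each $g_j$ is $f_j$ evaluated at a vertex determined by its signs. Choose a minimal $I\subseteq J$ for which the system $g_j<\gamma$, $j\in I$, has no solution.

No parameter of $S$ has opposite signs in two members of $I$, since it would close the path of Property 2 into a conflict cycle. Hence a single vertex value of $\theta_S$ gives $f_j=g_j$ for all $j\in I$. At that vertex $\psi\ge\gamma$, whereas $\psi\le\gamma$ for every $\theta_S$. Taking $S=\{\theta_i\}$ proves safety, and taking all the parameters proves (4). QED.

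Equality of static and adjustable solutions is known for constraint-wise uncertainty under various hypotheses (Ben-Tal et al., 2004; Marandi and den Hertog, 2018). In (4), a parameter may be shared by many constraints.

Equation (4) also shows a limitation of the reduced model. Its signs justify the vertex test only when every feasible design can be run with one fixed control setting. To treat plants that need adjustment, the equations must be kept.

## Plants Described by Equations

**Theorem 2.** Suppose $J=\emptyset$, and let $R$ be a nonempty set of parameters. The following statements are equivalent.

(a) $G_R$ has no lasso at $\rho$.

(b) In every plant with the pattern, with the other parameters fixed at any values, feasibility at the two points $\theta_R^L$ and $\theta_R^U$ implies feasibility throughout $\theta_R^L\le\theta_R\le\theta_R^U$.

In particular, $\theta_i$ is safe if and only if $G_i$ has no lasso at $\theta_i$.

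Any other pair of opposite vertices is covered by reflecting parameters before forming $G_R$.

**Proof.** Property 1 shows that (b) implies (a). The converse takes three steps: a substitute for the intermediate value theorem, a decomposition of the graph, and an induction.

Write $[a,b]$ for the smallest box containing the points $a$ and $b$. Two distinct points $u,u'$ of a set $X$ form a *jump* if $X\cap[u,u']=\{u,u'\}$.

**Property 3.** Let $X$ be compact, let $g$ be continuous on $X$, and let $a,b\in X$ satisfy $g(a)\le0\le g(b)$. Then either $g$ has a zero in $X\cap[a,b]$, or $X$ has a jump with $u\in[a,b]$, $u'\in[u,b]$ and $g(u)<0<g(u')$.

*Proof.* Reflect coordinates so that $a\le b$, and suppose there is no zero. Let $u$ maximize the coordinate sum among the points of $X\cap[a,b]$ with $g\le0$. Let $u'$ minimize it among the points of $X\cap[u,b]$ with $g\ge0$. A third point of $X\cap[u,u']$ would contradict one of these choices.

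The two *sides* of an equation are its set of variables of sign $+1$ and its set of variables of sign $-1$.

**Property 4.** Suppose $G_R$ has no lasso at $\rho$. Then for some $q\ge 0$ there are disjoint sets $K_1,\dots,K_q$ of variables outside $R$, disjoint sets $E_1,\dots,E_q$ of equations, and further distinct equations $e_1,\dots,e_q$, such that:

1. The equations of $E_l$ involve only variables of $K_l$.
2. One side $P_l$ of $e_l$ is contained in $K_l$.
3. Every equation involving a variable of $R\cup K_1\cup\dots\cup K_q$ is some $e_l$ or belongs to some $E_l$.
4. The incidence graph of $(K_l,E_l)$ has no lasso at any variable of $P_l$.

*Proof.* Construct a graph $H$ as follows. Each equation gives two nodes, its sides, joined by an edge. Each variable $v\ne\rho$ of $G_R$ gives two nodes $v',v''$, joined by an edge. These edges form a matching $M$. Join both $v'$ and $v''$ to every side containing $v$. Finally, add the node $\rho$ and join it to every side meeting $R$. Since $M$ misses only $\rho$, it is a maximum matching.

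Let $D$ be the set of nodes missed by some maximum matching, and let $A$ be the set of nodes outside $D$ with a neighbor in $D$. The Gallai–Edmonds theorem (Lovász and Plummer, 1986, Theorem 3.2.1) states that every maximum matching

- matches all but one node of each component of $H[D]$ within that component, and
- matches every node of $A$ to a node of $D$.

By taking symmetric differences of matchings, $D$ is also the set of ends of $M$-alternating paths of even length from $\rho$. Such a path corresponds to a path in $G_R$ that crosses each of its equations from one side to the other.

The node $\rho$ has no neighbor in $D$. Otherwise an even alternating path to that neighbor would close to a cycle of $G_R$ through $\rho$ with opposite signs at every equation. By (2), this would be a conflict cycle, and hence a lasso at $\rho$.

Interchanging $v'$ and $v''$ is an automorphism of $H$, so both lie in $A$ or neither does. They are matched to each other, so neither does. Thus $A$ consists of sides.

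Let $C_1,\dots,C_q$ be the components of $H[D]$ other than $\{\rho\}$. Exactly one node of $C_l$ is matched outside $C_l$, and its partner lies in $A$. This node is therefore a side $P_l$ of an equation $e_l$ whose other side is in $A$. The remaining nodes of $C_l$ are matched in pairs. These pairs define the variables $K_l$ and the equations $E_l$.

A variable node adjacent to a side in $C_l$ is neither $\rho$ nor in $A$, so it lies in $C_l$. This proves statements 1 and 2.

A side meeting $R\cup K_1\cup\dots\cup K_q$ has a neighbor in $D$. It therefore lies in some $C_l$, or it lies in $A$ and is matched to some $P_l$. This proves statement 3.

For statement 4, take an even alternating path from $\rho$ to the node $P_l$. Its nodes at even distance from $\rho$ along the path lie in $D$. The node just before its first node in $C_l$ is outside $D$, and so is at odd distance. The path thus enters $C_l$ by an edge of $M$, which means at $P_l$, its last node.

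The corresponding path of $G_R$ from $\rho$ to $e_l$ therefore avoids $K_l$ and $E_l$. Continued to any $v\in P_l$, it would turn a lasso at $v$ in $(K_l,E_l)$ into a lasso at $\rho$. This proves statement 4.

**Property 5.** Consider a system of continuous monotone equations on a box, and a nonempty set $R$ of its variables. Suppose that the incidence graph, with $R$ merged into $\rho$, has no lasso at $\rho$. If $a$ and $b$ are solutions and $a_R\le t\le b_R$, then there is a solution $w\in[a,b]$ with $w_R=t$.

*Proof.* Use induction on the number of equations. With no equations the claim is clear.

Treat every variable with $a_v=b_v$ as a constant. If this removes all of $R$, take $w=a$. Otherwise reflect and rescale the remaining variables so that $a=\mathbf 0$ and $b=\mathbf 1$. No variable of $R$ is reflected, so no lasso is created.

Apply Property 4, and negate $e_l$ if necessary so that $P_l$ is its side of sign $+1$. Then $h_{e_l}$ is nonincreasing in every variable outside $P_l$. Since it vanishes at $\mathbf 0$ and $\mathbf 1$,

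$$w_{P_l}=\mathbf 0\ \Rightarrow\ h_{e_l}(w)\le0,\qquad w_{P_l}=\mathbf 1\ \Rightarrow\ h_{e_l}(w)\ge0.\tag{5}$$

Let $Y$ be the set of points $w$ of the unit cube such that

- $w_R=t$, and $w_v=0$ outside $R\cup K_1\cup\dots\cup K_q$;
- all equations of $E_1,\dots,E_q$ hold;
- $h_{e_l}(w)\le0$ for every $l$.

The set $Y$ is compact. By statement 1 and (5), it contains the point that equals $t$ on $R$ and is zero elsewhere. In the manner of Tarski's (1955) fixed point argument, choose $w\in Y$ with the largest coordinate sum.

Suppose that $h_{e_l}(w)<0$ for some $l$. Let $X\subseteq[0,1]^{K_l}$ be the solution set of $E_l$. Let $g(u)$ be the value of $h_{e_l}$ when $w_{K_l}$ is replaced by $u$. Both $w_{K_l}$ and $\mathbf 1$ lie in $X$, and $g(w_{K_l})<0\le g(\mathbf 1)$ by (5).

There is no jump $u\le u'$ of $X$ with $g(u)<g(u')$. Such a jump would have $u_v<u'_v$ for some $v\in P_l$. The system $E_l$ omits $e_l$, so it has fewer equations, and it has no lasso at $v$. The induction hypothesis with $R=\{v\}$ would then give a third point of $X$ in $[u,u']$.

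By Property 3, there is therefore a point $u\in X$ with $u\ge w_{K_l}$ and $g(u)=0$. Replace $w_{K_l}$ by $u$. For $n\ne l$, the equations of $E_n$ are unaffected, and $h_{e_n}$ does not increase because $P_n\cap K_l=\emptyset$. The new point lies in $Y$ and has a larger coordinate sum, a contradiction.

Hence every $e_l$ holds at $w$. By statement 3, each remaining equation involves only variables equal to zero, so it holds as well. This proves Property 5.

Applying Property 5 to solutions at $\theta_R^L$ and $\theta_R^U$, with the other parameters fixed, shows that (a) implies (b). QED.

An inequality can be written as an equation with a bounded slack variable. Theorem 2 therefore gives a sufficient condition for every model of the form (1).

**Corollary.** Suppose that each component of $z$ occurs in at most two constraints, not counting its bounds.

(a) Every parameter that occurs in only one constraint is safe.

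(b) Suppose also that each component of $z$ occurring twice has opposite signs in its two constraints, and that each parameter has the same sign wherever it occurs. Then $T$ is feasible if and only if two vertices are feasible: the one at which the signs make all constraint functions largest, and its opposite.

*Proof.* Introduce slacks, each of which occurs once. A stem of positive length ends at a variable of degree at least three, so a lasso must be a conflict cycle through its root. In (a), the root has degree one and lies on no cycle.

In (b), reflect the parameters so that all their nonzero signs are $+1$, and merge them all. A cycle through $\rho$ with $k$ equations has sign product $(-1)^{k-1}$, so (2) fails. QED.

## Mixed Plants and Recognition of the Patterns

**Theorem 3.** For any pattern of equations and inequalities, $\theta_i$ is safe if $G_i$ contains no conflict cycle.

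**Proof.** It suffices to show that the solution set of a monotone system without conflict cycles has no jump. Safety then follows from Property 3 with $g=\theta_i-t$.

Use induction on the number of equations. Let $a\ne b$ be solutions. Choose a variable $r$ with $a_r\ne b_r$ and a value $t$ strictly between $a_r$ and $b_r$. We find a solution in $[a,b]$ with $w_r=t$. If there are no equations, Theorem 1 gives one when applied on $[a,b]$ with $r$ as the only parameter.

Otherwise choose an equation $e$. Form three systems by replacing it with $h_e\le0$, replacing it with $-h_e\le0$, and deleting it. None has a conflict cycle, so by induction none has a jump.

Apply Property 3 to the first two systems with $g=\pm(w_r-t)$. This gives $u,u'\in[a,b]$ that satisfy all the other constraints, with $u_r=u'_r=t$ and $h_e(u)\le0\le h_e(u')$. Property 3 for the third system, with $g=h_e$, now gives the required solution in $[u,u']$. QED.

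**Theorem 4.** Safety of a parameter can be decided in polynomial time for patterns with only inequalities and for patterns with only equations. For mixed patterns it is coNP-hard, even with one parameter.

**Proof.** *Inequalities.* For each variable $v$ of $G_i$, take two adjacent nodes $v^+$ and $v^-$. These edges form a perfect matching. For $u\ne v$, join $u^s$ to $v^{s'}$ if some constraint has sign $s$ at $u$ and sign $s'$ at $v$.

A conflict cycle through $\theta_i$ gives an alternating cycle through the edge $\theta_i^+\theta_i^-$. Conversely, such an alternating cycle gives a closed walk with distinct variables and opposite signs at each of them. If a constraint repeats, remove the portion between its occurrences that does not contain $\theta_i$. Repeating this step leaves a conflict cycle through $\theta_i$.

Thus $\theta_i$ is unsafe exactly when a perfect matching remains after the edge $\theta_i^+\theta_i^-$ is deleted. This can be tested in polynomial time.

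*Equations.* Condition (2) says that the edge signs sum to zero modulo 4. If each negative edge is replaced by a path of length three, it says that the cycle has length divisible by four.

Enumerate the variable $v$ at which the stem ends, together with the edges of the lasso at $v$, of which there are at most three. After deleting $v$, it remains to find at most two disjoint paths with given ends, one of which has a given length modulo 4. For a fixed number of paths and a fixed modulus, the undirected disjoint paths problem with prescribed length residues is solvable in polynomial time (Liu and Yoo, 2025).

*Mixed patterns.* The reduction uses the forbidden pairs of Gabow et al. (1976). Take a formula in conjunctive normal form with at least two clauses. Represent each clause by parallel directed paths, one per literal, and put the clauses in series. For every two complementary occurrences of a literal, designate a pair of arcs, one on each of their paths. Make the paths long enough that no arc is designated twice.

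Identify the source and the sink. Every directed cycle passes through this node, and the formula is satisfiable exactly when some directed cycle contains no complete pair.

Take the identified node as $\theta$ and the other nodes as components of $z$. Define the pattern as follows.

- An undesignated arc $(u,v)$ gives an inequality with sign $-1$ at $u$ and $+1$ at $v$.
- A designated arc $\alpha=(u,v)$ gives new variables $x_\alpha,y_\alpha$ and two such inequalities, for $(u,x_\alpha)$ and $(y_\alpha,v)$.
- A pair $\{\alpha,\beta\}$ gives an equation with sign $-1$ at $x_\alpha,y_\beta$ and sign $+1$ at $y_\alpha,x_\beta$.

Each new variable occurs in one inequality and one equation. The signs therefore force a conflict cycle through the equation to use either $x_\alpha,y_\alpha$ or, after negation, $x_\beta,y_\beta$. It can pass through the equation only once.

The conflict cycles thus correspond exactly to the directed cycles containing no complete pair. If there is one, $\theta$ is unsafe by Property 1. If there is none, $\theta$ is safe by Theorem 3. QED.

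## Discussion

Convexity and monotonicity can be used together. Suppose that an equation model has additional constraints, each of which defines a convex set in $(z,\theta_i)$ when the other parameters are fixed. Add to $G_i$ one node for each, joined to the variables it involves. Count these nodes as variables, and count every cycle through one of them as a conflict cycle. If there is still no lasso at $\theta_i$, feasibility at its two bounds implies feasibility between them.

To prove this, take solutions $a$ and $b$ at the two bounds. Replace each convex constraint by a new variable $s\in[0,1]$ and the equations $w_v=a_v+s(b_v-a_v)$ for the variables it involves. These equations are monotone, imply the convex constraint, and hold at $a$ and $b$ with $s=0$ and $s=1$. A lasso in the new system would give one in the enlarged graph, so Property 5 applies.

With one convex set and no equations, the graph is a star. This recovers the vertex feasibility test of Halemane and Grossmann.

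The results have two limits. First, necessity refers to the whole class of weakly monotone plants with a pattern. A particular plant may contain a lasso and still have the vertex property, for example because of the conservation and potential laws used by Vuffray et al. Second, no exact graphical criterion is given for mixed patterns.

## Solution Algorithm

Suppose that an equation model has the same pattern for every admissible design, and that every parameter is safe. The functions and the bounds on $z$ may depend on the design.

**Step 1.** Partition the parameters into groups $R_1,\dots,R_N$, reflecting them as convenient, so that no $G_{R_l}$ has a lasso at its merged node. Singletons always qualify.

**Step 2.** Let $T_0$ consist of the $2^N$ vertices at which each group lies wholly at its lower bounds or wholly at its upper bounds.

**Step 3.** Solve the multiperiod design problem with $T_0$ among its parameter points.

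Applying Theorem 2 to one group at a time shows that every design feasible on $T_0$ is feasible on $T$. No search for further critical points is needed.

For $m$ inequalities with all parameters safe, the proof of Theorem 1 finds a critical vertex of a given design with at most $m+1$ global minimizations over $z$. One computes $\gamma$. The others produce $I$ by trying to delete each constraint in turn.

## Example 1

Consider ten units connected by thirty directed streams, with arbitrary recycles between distinct units. Unit $n$ has the balance

$$\theta_n+\sum_k \eta_{kn}\,\varphi_{kn}(z_{kn})-\sum_k z_{nk}-z_{n0}=0.\tag{6}$$

Here $\theta_n$ is an uncertain feed, $\eta_{kn}\ge0$ is an uncertain efficiency, and $z_{n0}$ is a product flow. Each yield curve $\varphi_{kn}$ is continuous, nonnegative and nondecreasing, and may be S-shaped. The design sets lower and upper bounds on all flows.

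There are forty parameters. By Corollary (b), only two of the $2^{40}$ vertices are needed: all parameters low, and all parameters high.

Now add controls that each draw material from two units at once. Such a control has the same sign in both balances, so (b) no longer applies. The vertex test remains valid by Corollary (a).

## Example 2

A feed $\theta_1\in[0.3,0.4]$ is mixed with a recycle $y$ to give a reactor inflow $u$, where $u,y\in[0,4]$ and

$$h_1=\theta_1+y-u=0,\qquad h_2=\frac{u^3}{1+u^2}-y=0.\tag{7}$$

Both equations are monotone, and together they give $\theta_1=u/(1+u^2)$. Each feed has two steady states, one with $u\in[1/3,1/2]$ and one with $u\in[2,3]$. The cycle $u,h_1,y,h_2$ is a conflict cycle. However, $\theta_1$ reaches it only at the equation $h_1$, so $\theta_1$ is safe.

Suppose next that $u$ and a diluent $s\in[0,1]$ must supply an uncertain total flow $\theta_2\in[1,3]$:

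$$h_3=u+s-\theta_2=0.\tag{8}$$

The path $\theta_2,h_3,u$ reaches the same cycle at a variable, and so forms a lasso. All four vertices are feasible, with the low steady state used at $\theta_2=1$ and the high one at $\theta_2=3$. Yet every point with $3/2<\theta_2<2$ is infeasible, because (8) then requires $1/2<u<2$. The parameter $\theta_1$ remains safe, but the vertex test fails in $\theta_2$.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $[a,b]$ | Smallest box containing $a$ and $b$ |
| $E$, $J$ | Index sets of equations and inequalities |
| $f_j$, $h_e$ | Inequality and equation functions |
| $G_i$, $G_R$ | Incidence graphs for one parameter and for a merged group |
| $T$, $Z$ | Boxes for $\theta$ and $z$ |
| $w$ | Vector $(z,\theta)$ |
| $z$ | Controls and retained states |
| $\theta$ | Uncertain parameters |
| $\rho$ | Node formed by merging $R$ |
| $\sigma$ | Sign pattern |
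| $\psi$ | Feasibility function |

## References

Banaji, M. and G. Craciun, "Graph-Theoretic Criteria for Injectivity and Unique Equilibria in General Chemical Reaction Systems," *Adv. Appl. Math.*, 44, 168 (2010).

Ben-Tal, A., A. Goryashko, E. Guslitzer and A. Nemirovski, "Adjustable Robust Solutions of Uncertain Linear Programs," *Math. Program.*, 99, 351 (2004).

Craciun, G. and M. Feinberg, "Multiple Equilibria in Complex Chemical Reaction Networks: II. The Species-Reaction Graph," *SIAM J. Appl. Math.*, 66, 1321 (2006).

Floudas, C.A., Z.H. Gümüş and M.G. Ierapetritou, "Global Optimization in Design under Uncertainty: Feasibility Test and Flexibility Index Problems," *Ind. Eng. Chem. Res.*, 40, 4267 (2001).

Gabow, H.N., S.N. Maheshwari and L.J. Osterweil, "On Two Problems in the Generation of Program Test Paths," *IEEE Trans. Software Eng.*, SE-2, 227 (1976).

Grossmann, I.E. and C.A. Floudas, "Active Constraint Strategy for Flexibility Analysis in Chemical Processes," *Comput. Chem. Eng.*, 11, 675 (1987).

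Grossmann, I.E. and R.W.H. Sargent, "Optimum Design of Chemical Plants with Uncertain Parameters," *AIChE J.*, 24, 1021 (1978).

Halemane, K.P. and I.E. Grossmann, "Optimal Process Design under Uncertainty," Report DRC 06-30-82, Carnegie-Mellon University (1982).

Liu, C.-H. and Y. Yoo, "Disjoint Paths Problem with Group-Expressable Constraints," *Proc. 57th ACM Symposium on Theory of Computing* (2025).

Lovász, L. and M.D. Plummer, *Matching Theory*, North-Holland (1986).

Marandi, A. and D. den Hertog, "When Are Static and Adjustable Robust Optimization Problems with Constraint-Wise Uncertainty Equivalent?" *Math. Program.*, 170, 555 (2018).

Rohn, J., "Strong Solvability of Interval Linear Programming Problems," *Computing*, 26, 79 (1981).

Rolsing, K. and J. Thürauf, "Robust Network Design for Potential-Based Flows with Controllable Elements," Optimization Online (2026).

Swaney, R.E. and I.E. Grossmann, "An Index for Operational Flexibility in Chemical Process Design. Part I: Formulation and Theory," *AIChE J.*, 31, 621 (1985).

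Tarski, A., "A Lattice-Theoretical Fixpoint Theorem and Its Applications," *Pacific J. Math.*, 5, 285 (1955).

Thürauf, J., J. Grübel and M. Schmidt, "Adjustable Robust Nonlinear Network Design Without Controllable Elements under Load Scenario Uncertainties," arXiv:2405.17867 (2024).

Van Gelder, A., "Variable Independence and Resolution Paths for Quantified Boolean Formulas," *Proc. Principles and Practice of Constraint Programming* (2011).

Vuffray, M., S. Misra and M. Chertkov, "Monotonicity of Dissipative Flow Networks Renders Robust Maximum Profit Problem Tractable: General Analysis and Application to Natural Gas Flows," arXiv:1504.00910 (2015).
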